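# Economic Automatic Generation Control When the Frequency Bias Differs From the Damping

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Zhao, and Chen proved that their economic automatic generation control (AGC) converges to the economic dispatch (ED) when every frequency bias equals the local damping constant. They left open which other biases are admissible. We study this question in their model, which has linear lossless power flows, first-order turbine-governors, and known inertia. For the unmodified controller and strongly convex smooth costs, we give an explicit condition on the biases and gains that ensures global exponential convergence for all line reactances, and we show that its constant cannot be increased. For the controller extended by one local feedback term, we show that two local inequalities are necessary and sufficient for convergence on every network, with every communication gain and all strictly convex costs below a given curvature. Without that term, the inequalities force the bias to equal the damping. We also determine, up to its boundary, the network-independent bias range of the conventional AGC.**

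***Index Terms*—Automatic generation control, distributed algorithm, economic dispatch, frequency bias, power networks.**

## I. Introduction

A large power system is operated as a set of control areas. Automatic generation control (AGC) integrates an area control error (ACE), which is the net export of an area plus its frequency deviation multiplied by a bias $B_j$. Economic dispatch (ED) decides, on a slower time scale, which generators should supply the load. Li, Zhao, and Chen [1] merged the two tasks. They interpreted the ACE-based AGC as a primal-dual algorithm and derived from it an economic AGC and a hybrid AGC, which solve the ED problem without measuring the load.

All three convergence theorems of [1] require $B_j$ to equal the damping constant $D_j$. This constant includes the frequency response of the load and is not known accurately. The simulations in [1] converge with $B_j\ne D_j$, and the admissible range of $B_j$ is posed there as an open problem. A mismatch adds a sign-indefinite term to the derivative of the primal-dual Lyapunov function. Because of the turbine lag, the available dissipation cannot absorb this term.

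We address the problem within the model of [1]. The main result is Theorem 3. For strongly convex smooth costs, it replaces the hypothesis $B_j=D_j$ in [1, Theorems 5 and 7] by an explicit inequality and strengthens convergence to global exponential convergence. The controller is unchanged, and the inequality involves no line reactance. Proposition 5 shows that its constant is best possible.

This inequality compares the data of different buses, and such a comparison is unavoidable. Theorem 6 shows that any bus with $B_j\neq D_j$ and a strictly convex quadratic cost is destabilized by a suitable neighbor that is itself perfectly tuned. The same theorem treats the controller with an added rate feedback of gain $k_j\ge0$. For strictly convex costs of curvature below $\ell_j$, the exact local condition for convergence on all networks is
$$\ell_j(B_j-D_j)^2\le 4B_j,\qquad (B_j-D_j+k_j)^2\le 4B_jk_j .$$
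The results of [1] for the economic and hybrid AGC are the case $k_j=0$, $\ell_j=\infty$. Finally, Theorem 2 gives the network-independent bias range of the ACE-based AGC, up to its boundary.

### A. Literature Review

The closest result is due to Mallada, Zhao, and Low [2]. They prove that primal-dual load control tolerates damping errors in an interval which, in our notation and with worst-case constants, is $\ell(B-D)^2<4B$. Their loads respond instantaneously. Chen, Zhao, and Li [3] prove global exponential convergence of a load controller with exact damping and no capacity limits. They treat inexact damping after passing to the instantaneous limit of the load dynamics. To our knowledge, no explicit range was available for the economic AGC with its turbine lag retained. We show that the lag matters: the interval of [2] is then not sufficient. It is recovered with small integral gains or with rate feedback.

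For the conventional AGC, Simpson-Porco and Monshizadeh [4] prove stability for all positive biases in a general nonlinear model, provided that the AGC is slow enough for the given network; see also the survey [5]. Pates and Mallada [6] give network-independent frequency-domain tests and apply them numerically to AGC. Theorem 2 is a closed-form calculation in that spirit, together with a converse. Averaging-based controllers [7], [8] reach the ED without a damping estimate, but they are different algorithms and are not built on the ACE. Dissipativity conditions for secondary control with general generator dynamics appear in [9].

We borrow several ideas. The primal-dual energy function is that of [1]. Cross terms are used to make such functions strictly decreasing in [3] and [10], and the integral term in the proof of Theorem 6 is the classical one of Lur'e and Popov [11]. A feedback term of the form in Section V was used by Wang et al. [12] to obtain local stability under an assumption on the trajectories. The principle that a nonpassive device can be destabilized by a passive environment goes back at least to Colgate and Hogan [13]. Here the environment has to be realized by a single AGC bus.

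Section II describes the model. Section III treats the ACE-based AGC, Section IV the economic and hybrid AGC, and Section V the rate feedback. Section VI applies the results to the example of [1]. The longer proofs are in the Appendix.

## II. System Model

### A. Dynamic Network Model With AGC

Let $(\mathcal N,\mathcal E)$ be a connected graph on $n$ buses with arbitrarily oriented lines. Bus $j$ has frequency deviation $\omega_j$, mechanical power $P_j^M$, power command $P_j^C$, and a constant unknown load $P_j^L$. Let $u_j$ be the net outflow of the line flows $P_{ij}$ from bus $j$. The parameters $M_j,D_j,T_j,R_j,K_j,B_j,b_{ij}$ below are all positive.

*Network Dynamics:*
$$M_j\dot\omega_j=-D_j\omega_j+P_j^M-P_j^L-u_j,\qquad \dot P_{ij}=b_{ij}(\omega_i-\omega_j).\tag{1}$$

*ACE-Based AGC:*
$$T_j\dot P_j^M=-P_j^M+P_j^C-\omega_j/R_j,\qquad \dot P_j^C=-K_j(B_j\omega_j+u_j).\tag{2}$$

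*Economic and Hybrid AGC:* Put $a_j=1/R_j-K_jM_j$. For this controller we assume $a_j>0$, as in [1]. Each link in a subset $\mathcal E_{\rm in}\subseteq\mathcal E$ carries an auxiliary variable $\gamma_{ij}$ and a communication gain $\epsilon_{ij}>0$. Let $v_j$ be the net outflow of $\gamma$ from bus $j$, and let $C_j$ be a differentiable convex cost. The controller is
$$T_j\dot P_j^M=-a_jC_j'(P_j^M)+P_j^C-\omega_j/R_j,\tag{3a}$$
$$\dot P_j^C=-K_j(B_j\omega_j+u_j-v_j),\tag{3b}$$
$$\dot\gamma_{ij}=\epsilon_{ij}(\mu_i-\mu_j),\qquad \mu_j:=(K_jM_j\omega_j-P_j^C)/a_j.\tag{3c}$$
With $B_j=D_j$, this is the economic AGC of [1] if $\mathcal E_{\rm in}=\mathcal E$, and the hybrid AGC otherwise. The nodal implementation in [1] is the case $\gamma_{ij}=\gamma_i-\gamma_j$. Our statements concern these differences.

We abbreviate
$$\delta_j=B_j-D_j,\quad S_j=B_j+D_j,\quad \tau_j=\frac{T_j}{a_j},\quad m_j=\frac{a_j}{K_j},\quad \kappa_j=2\sum_{i}\epsilon_{ij},$$
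where the sum is over the links of $\mathcal E_{\rm in}$ incident to $j$. Let $L_b$ and $L_\epsilon$ be the Laplacians with weights $b_{ij}$ and $\epsilon_{ij}$. Then $\dot u=L_b\omega$ and $\dot v=L_\epsilon\mu$, with $u\in\operatorname{range}L_b$ and $v\in\operatorname{range}L_\epsilon$. Also,
$$\mu^TL_\epsilon\mu\le\sum_j\kappa_j\mu_j^2.\tag{4}$$

We use $u,v$ as states in place of $P,\gamma$. Nothing is lost, since $P_{ij}(t)-P_{ij}(0)=b_{ij}(\phi_i-\phi_j)$ with $\phi=L_b^+(u(t)-u(0))$, where $+$ denotes the pseudoinverse. The same holds for $\gamma$. Thus $P$ and $\gamma$ converge whenever $u$ and $v$ do, at the same rate.

We call a bus *matched* if $B_j=D_j$ and $a_j>0$. We call a linear closed loop *unstable* if it has an eigenvalue with positive real part.

### B. Economic Dispatch (ED)

The control areas are the connected components of $(\mathcal N,\mathcal E_{\rm in})$. The ED problem, which we assume has a solution, is
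$$\min\ \sum_jC_j(P_j^M)\quad\text{s.t.}\quad\sum_{j\in A}(P_j^M-P_j^L)=0\ \text{ for every area }A.\tag{5}$$

*Lemma 1:* For any positive biases, a state is an equilibrium of (1), (3) if and only if $\omega=0$, $P^M$ solves (5), $\mu_j=-C_j'(P_j^M)$ for all $j$, and $u=v=P^M-P^L$.

*Proof:* At an equilibrium all frequencies equal some $\omega_0$. Summing $B_j\omega_0+u_j-v_j=0$ over $j$ gives $\omega_0=0$. Then (1) and (3b) give $u=v=P^M-P^L$, and (3a) gives $\mu_j=-C_j'(P_j^M)$. On each area, $v$ sums to zero and, by (3c), $\mu$ is constant. These are the optimality conditions of (5). The converse follows by substitution. ■

A wrong bias therefore leaves the equilibria unchanged. Only their stability is in question.

## III. Bias Range of ACE-Based AGC

In this section the sign of $a_j$ is arbitrary. Define
$$\Gamma_j=D_j+\frac1{R_j}-K_j\Big[M_j+T_j\big(\sqrt{B_j}-\sqrt{D_j}\big)^2\Big].\tag{6}$$

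*Theorem 2:*

1) If $\Gamma_j>0$ for all $j$, then on every network the solutions of (1), (2) converge exponentially to $\omega=u=0$, $P^C=P^M=P^L$.
2) If $\Gamma_1<0$, then bus 1 can be joined to one matched bus so that (1), (2) is unstable.

*Proof:* See Appendices A and B. ■

*Remark:* Theorem 3 of [1] assumes $B_j=D_j$ and $K_jM_j<1/R_j$. Even for $B_j=D_j$, condition (6) allows the larger range $K_jM_j<D_j+1/R_j$. We make no claim about the boundary $\Gamma_j=0$.

## IV. Bias Range of Economic and Hybrid AGC

In this section the costs satisfy, for some $0<c_j\le\ell_j<\infty$,
$$c_j\le\frac{C_j'(x)-C_j'(y)}{x-y}\le\ell_j\qquad(x\ne y).\tag{7}$$
Choose any numbers $\rho_j\ge\tau_j/\sqrt{m_jc_j}$, for instance with equality, and put
$$r_j=\sqrt{1+\frac{c_j\delta_j^2}{D_j}},\qquad \Lambda_j=\ell_j+\rho_j^2\Big(\kappa_j+\frac{r_jS_j}{2D_j\tau_j}\Big).$$

*Theorem 3:* Suppose that (7) holds and
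$$\max_j\ \frac{\rho_j\delta_j^2}{S_j}\ <\ \min_j\ \frac{\rho_jS_j}{1+D_j\Lambda_j}.\tag{8}$$
Then, for all $b_{ij}>0$ and all loads, the equilibrium of (1), (3) is globally exponentially stable. In particular, $\omega\to0$ and $P^M$ converges to the solution of (5).

*Proof:* See Appendix A. ■

If all buses are matched, the left side of (8) is zero and there is no restriction on the gains. To interpret (8) in general, note that
$$S_j^2-\delta_j^2(1+D_j\Lambda_j)=D_j(4B_j-\Lambda_j\delta_j^2).\tag{9}$$
For identical buses, (8) is therefore equivalent to $\Lambda_j(B_j-D_j)^2<4B_j$ for all $j$. This is the interval of [2], with the curvature $\ell_j$ increased by a term that accounts for the turbine lag. Small integral gains make that term negligible.

*Corollary 4:* Suppose that (7) holds and $\ell_j\delta_j^2<4B_j$ for all $j$. Then the conclusion of Theorem 3 holds whenever all $K_j\le\bar K$. The threshold $\bar K>0$ depends only on the remaining bus data and the $\kappa_j$, and not on the $b_{ij}$.

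*Proof:* By (9) with $\ell_j$ in place of $\Lambda_j$, we can choose $\nu_j$ with $\delta_j^2/S_j<\nu_j<S_j/(1+D_j\ell_j)$. Put $\rho_j=\lambda/\nu_j$. Since $\tau_j\ge T_jR_j$, we have $\Lambda_j\to\ell_j$ as $\lambda\to0$, uniformly in $K_j$. Fix $\lambda>0$ so small that $\nu_j<S_j/(1+D_j\Lambda_j)$ for all $j$. Then $\lambda$ lies strictly between the two sides of (8). Finally, $\tau_j^2/(m_jc_j)=T_j^2K_j/(a_j^3c_j)\le\rho_j^2$ for all small $K_j$. ■

Multiplying all costs by a common positive constant does not change the solution of (5). Hence, under (7), any positive biases can be accommodated by scaling down the costs and then reducing the gains $K_j$.

The next result shows that (8) captures the true dependence on the communication gain.

*Proposition 5:* Consider two identical buses with cost $cP^2/2$, joined by one line with communication gain $\kappa/2$. Put $\rho=\tau/\sqrt{mc}$. If
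$$\delta^2\rho^2\kappa\ge4B(1+Dc)\qquad\text{and}\qquad 2cM\sqrt{\kappa/m}\ge1+cS,\tag{10}$$
then (1), (3) is unstable for some $b_{12}>0$. Consequently, Theorem 3 becomes false if the right side of (8) is multiplied by any constant larger than 1.

*Proof:* See Appendix B. ■

*Remark:* For this family, as $\kappa\to\infty$, Theorem 3 guarantees stability for $\delta^2<(1-o(1))\,4D/(\rho^2\kappa)$. Proposition 5 gives instability for $\delta^2\ge(1+o(1))\,4D(1+Dc)/(\rho^2\kappa)$. The tolerable mismatch thus has exact order $\kappa^{-1/2}$, and the two bounds on it differ by the factor $\sqrt{1+Dc}$.

## V. Economic AGC With Rate Feedback

To obtain a condition that each bus can check alone, we replace (3b) by
$$\dot P_j^C=-K_j\big(B_j\omega_j+u_j-v_j-k_jz_j\big),\qquad z_j:=C_j'(P_j^M)+\omega_j+\mu_j,\tag{11}$$
with $k_j\ge0$. The signal $z_j$ is computed from quantities that (3) already uses, so no state, measurement, or message is added. By (3a), $z_j=-\tau_j\dot P_j^M$. The new term is thus a feedback of the ramp rate, and Lemma 1 remains valid. The choice $k_j=0$ gives the controller of [1].

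For $\ell\in(0,\infty]$, let $\mathcal C(\ell)$ be the set of differentiable costs with
$$0<\frac{C'(x)-C'(y)}{x-y}<\ell\qquad(x\neq y).$$
With the convention $\infty\cdot0=0$, consider the conditions
$$\ell_j\delta_j^2\le4B_j,\tag{12a}$$
$$(\delta_j+k_j)^2\le4B_jk_j.\tag{12b}$$

*Theorem 6:* Consider the closed loop (1), (3a), (3c), (11).

1) Suppose that every bus satisfies (12) and has $C_j\in\mathcal C(\ell_j)$. Then, on every network and for all $\epsilon_{ij}>0$, every solution converges to an equilibrium, and hence to a solution of (5). At buses where $k_j=0$ or (12b) is strict, the slope of $C_j'$ may also be zero. If (7) holds and both inequalities (12) are strict at every bus, the convergence is globally exponential.
2) Suppose that bus 1 violates (12). Then, for some quadratic cost in $\mathcal C(\ell_1)$, it can be joined to one other bus so that the closed loop is unstable. The other bus is matched, has $k_2=0$, and has a strictly convex quadratic cost. If (12b) is violated, the strictly convex quadratic cost of bus 1 and the gain $\epsilon_{12}$ can be prescribed arbitrarily.

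*Proof:* See Appendices A and B. ■

Part 1 with $k_j=0$ and $\ell_j=\infty$ gives Theorems 5 and 7 of [1], including merely convex costs. Part 2 shows that (12) describes the largest class of buses that can be freely interconnected with the buses covered there. For $k_j=0$, (12b) reads $B_j=D_j$. So the unmodified controller has no purely local bias margin, however small the communication gain is. This is why (8) has to compare different buses.

*Remark:* Take $k_j=B_j$, for which the feedback has the form used in [12]. Then (12b) reads $D_j\le4B_j$. If the costs are scaled so that $\ell_jB_j\le4$, both conditions hold for every $D_j\in(0,2B_j]$. An upper bound on the damping is then the only information about it that the design needs.

## VI. Case Study

We evaluate the conditions on the four-bus ring of [1], where $T_j=4$, $R_j=0.05$, and $K_j=2$. The cost coefficient and the communication gain are not reported there. We take $C_j(P)=P^2$, $\epsilon_{ij}=50$, and $\rho_j=\tau_j/\sqrt{m_jc_j}$.

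**TABLE I. Data and Stability Conditions (Rounded)**

| $j$ | $M_j$ | $D_j$ | $B_j$ | $\Gamma_j$ | $\rho_j\delta_j^2/S_j$ | $\rho_jS_j/(1+D_j\Lambda_j)$ |
|---|---|---|---|---|---|---|
| 1 | 3 | 1 | 2 | 13.6 | 0.025 | 0.054 |
| 2 | 2.5 | 1.5 | 3 | 14.4 | 0.034 | 0.056 |
| 3 | 4 | 1.2 | 2 | 12.4 | 0.019 | 0.054 |
| 4 | 3.5 | 1.4 | 3 | 12.0 | 0.050 | 0.063 |

No bus is matched, so the theorems of [1] do not apply. All $\Gamma_j$ are positive, so the ACE-based AGC converges by Theorem 2. Condition (8) holds because $0.050<0.054$, and it persists when any $\kappa_j$ decreases. Hence the economic and hybrid AGC converge exponentially for all gains $\epsilon_{ij}\le50$ and all line reactances. With $k_j=B_j$, both inequalities (12) are strict, and Theorem 6 removes the bound on $\epsilon_{ij}$. These conclusions concern the continuous-time lossless model, whereas the simulations in [1] also include losses and sampling.

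## VII. Conclusion

The economic AGC does not need the exact damping constants. For strongly convex smooth costs, it converges exponentially under an explicit inequality whose constant is optimal. Its tolerance necessarily depends on the other buses. One local feedback term removes this dependence, and the resulting local range is exact. We have not treated line losses, capacity limits, higher-order turbines, or errors in the inertia.

## Appendix

### A. Proof of Convergence

*1) Proof of Theorem 2, Part 1:* Shift the equilibrium to the origin, write $p$ for the deviation of $P^M$, and consider a solution proportional to $e^{st}$ with $\operatorname{Re}s\ge0$. Omitting the bus index, (1) and (2) give $(Ts^2+s+K)p=-(as+K\delta)\omega$. The polynomial on the left is Hurwitz, so
$$u=-Z(s)\omega,\qquad Z(s)=Ms+H(s),\qquad H(s)=D+\frac{as+K\delta}{Ts^2+s+K}.$$
For real $w$, expansion gives
$$|K-Tw^2+\mathrm iw|^2\operatorname{Re}H(\mathrm iw)=\big(T\sqrt D\,w^2-K\sqrt B\big)^2+\Gamma w^2.\tag{13}$$
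If $\Gamma>0$, this is positive for all $w$. Since $H$ is analytic in the closed right half-plane and $H(\infty)=D>0$, the minimum principle gives $\operatorname{Re}Z>0$ there.

If $s\neq0$, then $su=L_b\omega$ yields $\sum_jZ_j(s)|\omega_j|^2+\omega^HL_b\omega/s=0$. Taking real parts gives $\omega=0$. If $s=0$, then $\omega=\omega_0\mathbf 1$ and $u_j=-B_j\omega_0$, so $\sum_ju_j=0$ gives $\omega=0$. In both cases all other variables vanish as well. Hence every eigenvalue has negative real part. ■

*2) Incremental Dynamics:* Fix an equilibrium of the loop in Section V, which includes (1), (3) as the case $k=0$. From now on $\mu,u,v$ denote deviations from it. Put $p=P^M-P^{M*}$ and $e_j=C_j'(P_j^M)-C_j'(P_j^{M*})$. Using $m_j\dot\mu_j=M_j\dot\omega_j-\dot P_j^C/K_j$, we obtain at each bus
$$M\dot\omega=-D\omega+p-u,\qquad \tau\dot p=-z,\qquad m\dot\mu=p+\delta\omega-v-kz,\tag{14}$$
where $z=e+\omega+\mu$. In addition, $\dot u=L_b\omega$ and $\dot v=L_\epsilon\mu$. Let $x=(\omega,p,\mu,u,v)$, and let sums run over the buses. The energy
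$$V_0=\tfrac12\sum(M\omega^2+\tau p^2+m\mu^2)+\tfrac12u^TL_b^+u+\tfrac12v^TL_\epsilon^+v$$
is positive definite on the state space and satisfies
$$-\dot V_0=\sum\big(D\omega^2+pe-\delta\mu\omega+k\mu z\big).\tag{15}$$

*Lemma 7:* Let each $C_j'$ be Lipschitz. Suppose that $V$ is continuously differentiable, lies between two positive multiples of $|x|^2$, and satisfies $\dot V\le-\beta(|\omega|^2+|p|^2+|\mu|^2)$ for some $\beta>0$. Then the origin of (14) is globally exponentially stable.

*Proof:* Let $W=\sum(M\omega u+m\mu v)$. By (14) and Young's inequality, there is a constant $\beta'$ such that
$$\dot W\le-\tfrac12(|u|^2+|v|^2)+\beta'(|\omega|^2+|p|^2+|\mu|^2).$$
For small $\vartheta>0$, the function $V+\vartheta W$ is comparable to $|x|^2$, and its derivative is at most a negative multiple of $|x|^2$. ■

*3) Proof of Theorem 3:* Here $k=0$. We add two cross terms to $V_0$. The first creates dissipation in $\mu$ at the price of a term in $\dot\mu$. The second creates dissipation in $\dot\mu$ and is controlled by (4).

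*Choice of constants.* Take $\lambda$ strictly between the two sides of (8) and put $\sigma=\lambda^2/4$. This constant is common to all buses. At each bus put $\nu=\lambda/\rho$ and $\eta=\nu-r\sigma/\tau$. Then $\delta^2/S<\nu<S/(1+D\Lambda)$, so
$$2S\nu>\delta^2+(1+D\Lambda)\nu^2 .$$
Since $\sigma=\rho^2\nu^2/4$, the definition of $\Lambda$ turns this into
$$2S\eta>\delta^2+(1+D\ell)\nu^2+4D\sigma\kappa .$$
In particular $0<\eta<\nu$. Replacing $\nu^2$ by $\eta^2$, dividing by $4D$, and using $S=2D+\delta$ gives
$$\Pi_1:=\eta-\sigma\kappa-\frac{(\eta-\delta)^2}{4D}-\frac{\eta^2\ell}{4}>0.\tag{16}$$

Put $h=\eta\tau+\sigma$. The triangle inequality in $\mathbb R^2$ and the bound $\rho\ge\tau/\sqrt{mc}$ give
$$\sqrt{h^2+\sigma^2c\delta^2/D}\le\eta\tau+r\sigma=\nu\tau\le2\sqrt{\sigma mc}.$$
Now decrease $\eta$ slightly, and $h$ with it. Then (16) persists, and the last estimate becomes strict:
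$$\Pi_2:=\sigma m-\frac{\sigma^2\delta^2}{4D}-\frac{h^2}{4c}>0.\tag{17}$$
Define
$$V=V_0+\sum\Big(\eta\tau p\mu+\sigma\mu v+\tfrac12\chi\mu^2\Big),\qquad \chi=\frac{\eta h}2+\frac{\sigma\delta(\eta-\delta)}{2D}.$$

*Decrease of $V$.* Write $\xi=\dot\mu$, so that $v=p+\delta\omega-m\xi$. By (14) and (4),
$$\frac{d}{dt}(\tau p\mu)=-\mu(e+\omega+\mu)+\tau p\xi,\qquad \frac d{dt}\sum\mu v\le\sum\big[\xi(p+\delta\omega-m\xi)+\kappa\mu^2\big].$$
By (7), $e=qp$ for some state-dependent $q\in[c,\ell]$. Together with (15), this gives $-\dot V\ge\sum Q$, where
$$Q=D\omega^2+\omega\big[(\eta-\delta)\mu-\sigma\delta\xi\big]+qp^2+p\,(\eta q\mu-h\xi)+(\eta-\sigma\kappa)\mu^2+\sigma m\xi^2-\chi\mu\xi .$$
Complete the squares in $\omega$ and $p$. The resulting coefficient of $\mu\xi$ does not depend on $q$, and it is cancelled by $\chi$. Therefore
$$Q\ge D\Big(\omega+\frac{(\eta-\delta)\mu-\sigma\delta\xi}{2D}\Big)^2+q\Big(p+\frac{\eta q\mu-h\xi}{2q}\Big)^2+\Pi_1\mu^2+\Pi_2\xi^2 .$$
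The right side is positive definite in $(\omega,p,\mu,\xi)$, uniformly for $q\in[c,\ell]$.

*Positivity of $V$.* Since $v\in\operatorname{range}L_\epsilon$, completing squares and using (4) gives
$$\begin{aligned}2V\ge{}&\sum\big[M\omega^2+\tau(p+\eta\mu)^2+(m+\chi-\eta^2\tau-\sigma^2\kappa)\mu^2\big]\\&+u^TL_b^+u+(v+\sigma L_\epsilon\mu)^TL_\epsilon^+(v+\sigma L_\epsilon\mu).\end{aligned}$$
Bound $m$ from below by (17), and bound $-\sigma^2\kappa$ from below by (16) with $\ell\ge c$. This yields
$$m+\chi-\eta^2\tau-\sigma^2\kappa>\frac{h^2}{4c\sigma}-\frac{\eta h}{2}+\frac{\sigma\eta^2c}{4}+\frac{\sigma\eta^2}{4D}=\frac{(h-\sigma\eta c)^2}{4c\sigma}+\frac{\sigma\eta^2}{4D}>0 .$$
Thus $V$ is a positive definite quadratic form, and Lemma 7 applies. ■

*4) Proof of Theorem 6, Part 1:* At each bus put
$$\theta=k-\frac{\delta(\delta+k)}{2B},\qquad \Phi(p)=\int_0^pe(y)\,dy\ge0,$$
where $e$ is regarded as a function of $p$. Let $V=V_0+\sum\tau\theta\Phi(p)$.

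If $\delta=0$, then $\theta=k\ge0$. If $\delta\ne0$, then (12b) gives $k>0$ and $4B\theta\ge k^2-\delta^2$, while (12a) gives $\Phi\le2Bp^2/\delta^2$. In that case
$$\tfrac12p^2+\theta\Phi\ge\tfrac12\min\{1,k^2/\delta^2\}\,p^2 .$$
Hence $V$ is bounded below by a positive multiple of $|x|^2$.

We have $\tau\dot\Phi=-ez$. Substituting $\mu=z-\omega-e$ into (15) gives
$$\begin{aligned}-\dot V&=\sum\big[B\omega^2+pe+\delta e\omega-(\delta+k)z\omega+kz^2+(\theta-k)ez\big]\\&=\sum\Big[B\Big(\omega+\frac{\delta e-(\delta+k)z}{2B}\Big)^2+\Big(pe-\frac{\delta^2e^2}{4B}\Big)+\Big(k-\frac{(\delta+k)^2}{4B}\Big)z^2\Big].\end{aligned}\tag{18}$$
All three terms are nonnegative by (12). The second is positive if $e\neq0$, because then $0<e/p<\ell$. So every solution is bounded and $V$ is nonincreasing along it.

The vector field is continuous. By the Arzelà–Ascoli theorem, some translates $x(t_i+\cdot)$ with $t_i\to\infty$ converge locally uniformly to a solution on which $V$ is constant. On this solution every term of (18) vanishes, so $e\equiv0$.

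At a bus with strictly convex cost, this gives $p\equiv0$ and hence $z\equiv0$. At any other bus, either (12b) is strict, which gives $z\equiv0$, or $k=\delta=0$. In all cases $(\delta+k)z\equiv0$, and the first term of (18) gives $\omega\equiv0$. By (14), $u$ is then constant, $p=u$, $z=0$, $\mu=0$, and $v=p$. The limiting solution is therefore an equilibrium.

Now center $V$ at this equilibrium. It is nonincreasing and tends to zero along $t_i$, so the whole solution converges.

Finally, suppose that (7) holds and (12) is strict. With $e=qp$, each summand of (18) is positive definite in $(\omega,p,z)$, and hence in $(\omega,p,\mu)$, uniformly for $q\in[c,\ell]$. Lemma 7 gives exponential convergence. ■

### B. Proof of Instability

We use the following observation twice. If a complex number $F$ has positive real and imaginary parts and $w>0$, then for all small $\alpha>0$ the equation
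$$X(\alpha+\mathrm iw)+X'=F\tag{19}$$
has a real solution with $X,X'>0$. This remains true under small perturbations of $F$.

*1) Proof of Theorem 2, Part 2:* By (13), $\operatorname{Re}Z_1(\mathrm iw)<0$ at $w^2=K_1\sqrt{B_1}/(T_1\sqrt{D_1})$. Choose $b=b_{12}$ so small that $1/Z_1(\mathrm iw)+\mathrm iw/b$ has positive imaginary part. Then
$$F(s)=-\big(1/Z_1(s)+s/b\big)^{-1}$$
has positive real and imaginary parts at $s=\mathrm iw$.

Give bus 2 the parameters $T_2=K_2=1$, $B_2=D_2$, and $1/R_2=M_2+a_2$ with $a_2>0$. Then $Z_2(s)=M_2s+D_2+a_2s/(s^2+s+1)$. For small $a_2$ and $\alpha$, (19) provides $M_2,D_2>0$ with $Z_2(s_0)=F(s_0)$ at $s_0=\alpha+\mathrm iw$. The amplitudes $u_1=-u_2=1$ and $\omega_j=-u_j/Z_j(s_0)$ then satisfy $s_0u_1=b(\omega_1-\omega_2)$. So $s_0$ is an eigenvalue. ■

*2) Proof of Proposition 5:* Consider solutions of (14) proportional to $e^{st}$ in which the two buses have opposite values. Then $su=2b_{12}\omega$ and $sv=\kappa\mu$. Elimination shows that $s$ is an eigenvalue if $sZ(s)=-2b_{12}$, where now
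$$Z(s)=Ms+D+G(s),\qquad G(s)=\frac{ms+\kappa/s+\delta}{(\tau s+c)(ms+\kappa/s)+1}.$$
For $w>\sqrt{\kappa/m}$, put $y=\tau(mw^2-\kappa)$, $X=y/(\tau w)$, and $d=(1-y)^2+c^2X^2$. Then
$$\operatorname{Re}Z(\mathrm iw)=\frac{(1-y)(B-Dy)+c(1+Dc)X^2}{d},\qquad \operatorname{Im}G(\mathrm iw)=\frac{X(1-y-c\delta)}{d}.$$

Let $I$ be the compact interval of frequencies on which $y$ lies between $B/D$ and $2B/S$. At $y=B/D$ we have $\operatorname{Re}Z>0$. At $y=2B/S$, (10) gives
$$d\operatorname{Re}Z=y^2\Big[\frac{c(1+Dc)}{\tau^2w^2}-\frac{\delta^2}{4B}\Big]<0 .$$
Throughout $I$ we have $|1-y|\ge|\delta|/S$ and $d\ge2cX|1-y|$. Hence $|\operatorname{Im}G|\le(1+cS)/(2c)<Mw$, and so $\operatorname{Im}Z>0$.

On the segment $\mathrm iI$, the function $sZ(s)$ therefore has negative real part, and its imaginary part has opposite signs at the two ends. Both properties persist when the segment is shifted slightly to the right. Thus $s_0Z(s_0)$ is real and negative for some $s_0$ with $\operatorname{Re}s_0>0$, and we take $b_{12}=-s_0Z(s_0)/2$.

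For the last claim, fix $M,D,\tau,m$ and $c=\ell$. Let $\delta\to0$ with $\kappa=4B(1+Dc)/(\delta^2\rho^2)$. Then (10) eventually holds, while the ratio of the left side of (8) to its right side tends to $1+Dc$. This limit is arbitrarily close to 1 for small $c$. ■

*3) Proof of Theorem 6, Part 2:* Parameters without an index belong to bus 1, whose cost is $cP^2/2$. Write $b=b_{12}$, $\epsilon=\epsilon_{12}$, and $\Delta=\operatorname{diag}(1/b,1/\epsilon)$.

For signals proportional to $e^{st}$, let $y=(\omega_1,\mu_1)^T$ and $J=-(u_1,v_1)^T=(u_2,v_2)^T$. Then (14) gives $J=Y(s)y$, where
$$Y(s)=\begin{pmatrix}Ms+D+g&g\\ g(1+k\tau s)-\delta&ms+g(1+k\tau s)\end{pmatrix},\qquad g=\frac1{\tau s+c}.$$
The link equations are $(\omega_2,\mu_2)^T=y+s\Delta J$. Hence $J=\hat Y(s)(\omega_2,\mu_2)^T$ with $\hat Y=Y(I+s\Delta Y)^{-1}$.

*Step 1: Reduction.* We claim that it suffices to find $w,b,\epsilon>0$ and a vector $\psi\in\mathbb R^2$ with positive entries such that $\hat Y(\mathrm iw)$ is defined and
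$$\operatorname{Re}\,\psi^T\hat Y(\mathrm iw)\psi<0.\tag{20}$$
Given these, choose $D_2>0$ so small that (20) also holds for $E=\hat Y+\operatorname{diag}(D_2,0)$. Put $M_2=N/\psi_1$ and $m_2=N/\psi_2$. A matched bus 2 with $k_2=0$ and cost curvature $c_2$ obeys
$$\big(E(s)+s\operatorname{diag}(M_2,m_2)\big)(\omega_2,\mu_2)^T=p_2\mathbf 1,\qquad(\tau_2s+c_2)p_2=-\omega_2-\mu_2 .$$
So $s$ is an eigenvalue if
$$\tau_2s+c_2=F(s):=-\mathbf 1^T\big(E(s)+s\operatorname{diag}(M_2,m_2)\big)^{-1}\mathbf 1 .$$
As $N\to\infty$,
$$F(\mathrm iw)=\mathrm i\,\frac{\psi_1+\psi_2}{wN}-\frac{\psi^TE(\mathrm iw)\psi}{w^2N^2}+O(N^{-3}).$$
For large $N$, this has positive real and imaginary parts. By (19), there are $\tau_2,c_2>0$ that make some $\alpha+\mathrm iw$ with $\alpha>0$ an eigenvalue. These values are realized by $T_2=\tau_2$, $K_2=1/m_2$, and $1/R_2=1+K_2M_2$, for which $a_2=1$. This proves the claim.

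To verify (20), set $y=(I+\mathrm iw\Delta Y)^{-1}\psi$ and $J=Yy$. Since $\psi=y+\mathrm iw\Delta J$,
$$\operatorname{Re}\,\psi^T\hat Y\psi=\operatorname{Re}\,y^HYy=\operatorname{Re}\,J^HY^{-1}J,\tag{21}$$
where the last form is used only when $Y$ is invertible.

*Step 2: Condition (12b) fails.* Let $c,\epsilon>0$ be arbitrary. As $w\to\infty$,
$$Y(\mathrm iw)=\mathrm iw\operatorname{diag}(M,m)+Y_\infty+O(1/w),\qquad Y_\infty=\begin{pmatrix}D&0\\k-\delta&k\end{pmatrix}.$$
We have $(k-\delta)^2-4Dk=(\delta+k)^2-4Bk>0$. So there is a real vector $\bar y$ with $\bar y^TY_\infty\bar y<0$. Both of its entries are nonzero, and we may assume $\bar y_2<0$.

Put $\vartheta=1/2$ if $\bar y_1>0$, and $\vartheta=3/2$ otherwise. Take
$$b=Mw^2/\vartheta,\qquad \psi=\big(|\bar y_1|/2,\ mw^2|\bar y_2|/\epsilon\big)^T.$$
Multiply the second row of $(I+\mathrm iw\Delta Y)y=\psi$ by $\epsilon/(mw^2)$. The coefficient matrix then tends to $\operatorname{diag}(1-\vartheta,-1)$, and the right side equals $(|\bar y_1|/2,|\bar y_2|)^T$. Hence $y\to\bar y$. The term $\mathrm iw\operatorname{diag}(M,m)$ contributes nothing to (21), which therefore tends to $\bar y^TY_\infty\bar y<0$.

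*Step 3: Condition (12a) fails.* Choose $c<\ell$ with $c\delta^2>4B$. Then $\det Y(0)=B/c$, and
$$c\,\psi^TY(0)\psi=(1+cD)\psi_1^2+(2-c\delta)\psi_1\psi_2+\psi_2^2,$$
$$B\,\psi^TY(0)^{-1}\psi=\psi_1^2-(2-c\delta)\psi_1\psi_2+(1+cD)\psi_2^2 .$$
Both forms have discriminant $c(c\delta^2-4B)>0$, and their mixed coefficients have opposite signs. So one of them is negative at some $\psi$ with positive entries.

If it is the first, take $b=\epsilon=1$ and let $w\to0$. Then $y\to\psi$. If it is the second, take $b=\epsilon=w^2$ and let $w\to0$. Then $J/w=(wY^{-1}+\mathrm iI)^{-1}\psi\to-\mathrm i\psi$. In either case (21) is negative for small $w$, which proves (20). ■
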